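# Can Attention Compensate for Narrow Embeddings? The Width Needed to Learn Topic Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Li and Risteski (2023) showed that a one-layer transformer can store topic structure either in its token embeddings or in its self-attention. Their optima use about one dimension per topic. We ask what happens when the width $d$ is much smaller than the number of topics $T$. Suppose each document has $\tau\ll T$ topics, with $T$ polynomial in $\tau$. We prove that the optimal excess cross-entropy of their single-head architecture on masked words is
$$\Theta\Big(\log\tfrac T\tau\cdot\min\big\{1,\ \tfrac\tau d\log\tfrac Td\big\}\Big).$$
The lower bound places no restriction on the norm, precision, symmetry or tying of the weights. For $d\le\sqrt{\tau T}$, random topic embeddings with frozen uniform attention attain it, so training the attention layer gains at most a constant factor. A second attention layer does compensate: it lowers the width needed for constant excess loss from $\tau\log^2(T/\tau)$ to $\tau\log(T/\tau)$. More generally, $K$ layers achieve loss decaying as $d^{-K}$. The lower bound rests on a low-information coupling for low-rank kernels, which replaces the usual estimates on squared overlaps.

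## 1 INTRODUCTION

Topic models are among the few data distributions for which we can say what each part of a transformer contributes. Li, Li and Risteski (2023), henceforth LLR, analyze masked language modeling on such data with one attention layer. They find that embeddings and attention can substitute for each other: when either is frozen, the other picks up the topics.

In both of their settings the network is wide. The attention results use one-hot embeddings, and the optimal Gram matrices in the embedding result have rank at least $T-1$. Language models are widely believed to represent many more concepts than they have dimensions (Elhage et al., 2022). In that regime unrelated topics have overlapping embeddings, and the overlaps disturb the predictions. Narrowness is thus another way to weaken the embedding layer, and we ask: **can attention make up for an embedding layer that is too narrow?**

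We answer this by determining the optimal loss of the LLR architecture as a function of width, up to constant factors. One attention layer cannot compensate, but two can.

## 2 OVERVIEW OF RESULTS

Write $L=\log(T/\tau)$. This is the excess loss of the best predictor that ignores the document.

### 2.1 Narrow embeddings can encode topic structure

We first freeze the attention to be uniform and the value matrix to be the identity.

**Theorem (Narrow embeddings, informal).** *Giving all words of each topic a common random embedding yields excess loss $O(\tau L^2/d)$.*

To outweigh the absent topics, the present topics need a logit advantage of about $L$. Overlaps then perturb each logit by about $L\sqrt{\tau/d}$, and the loss pays for the square of this perturbation.

### 2.2 One attention layer cannot compensate

A trained layer has many more options. It can reweight words, use `[MASK]` tokens as an attention sink, and make the interference sparse, asymmetric or purely negative. Our main result limits all of these.

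**Theorem (Optimal one-layer loss, informal).** *The best one-layer, single-head transformer has excess loss of order $L\min\{1,(\tau/d)\log(T/d)\}$. For $d\le\sqrt{\tau T}$, it is at most a constant factor better than the best model with frozen attention.*

### 2.3 Two attention layers can compensate

**Theorem (Effect of depth, informal).** *Once $d$ exceeds a constant multiple of $\tau L$, a transformer with $K$ single-head attention layers achieves excess loss $O(L^2(\tau/d)^K)$.*

At width $C\tau L$, every one-layer model therefore retains a constant fraction of the trivial loss $L$, while two layers reach excess loss $O(1/C^2)$.

| Model | Width for excess loss $\varepsilon\le1$ (fixed $\varepsilon$, $T/\tau\to\infty$) |
|---|---|
| Embeddings only | $\Theta(\tau L^2/\varepsilon)$ |
| One layer, all weights free | $\Theta(\tau L^2/\varepsilon)$ |
| Two layers | $O(\tau L/\sqrt\varepsilon)$ |

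## 3 PROBLEM SETUP

Logarithms are natural, and $\operatorname{avg}_U z$ is the mean of $z_i$ over $i\in U$.

### 3.1 Topic models

We use the distribution of LLR. There are $T$ disjoint topics with $v$ words each. A document has a uniformly random set $S$ of $\tau$ topics, and its words are uniform over the $\tau v$ words in those topics. As in their analysis, documents are infinitely long, so token frequencies equal their expectations given $S$.

### 3.2 Training objective

Each position is selected with probability $p_m\in(0,1)$. A selected word is kept with probability $p_c$, replaced by a random word with probability $p_r$, and otherwise replaced by `[MASK]`. We allow any $p_c,p_r\ge0$ with $p_c+p_r<1$. After masking, `[MASK]` has frequency $q_0=p_m(1-p_c-p_r)$, and topic $t$ has total frequency
$$q_t=p+p'\,\mathbf 1_{t\in S},\qquad p=\frac{p_mp_r}{T},\qquad p'=\frac{1-(1-p_c)p_m}{\tau}.\tag{1}$$

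Let $f(S)\in\mathbb R^{Tv+1}$ be the logits at a `[MASK]` position, and let $i$ be the hidden word. The Bayes cross-entropy is $\log(\tau v)$, so the *excess loss* is
$$\mathcal E(f)=\mathbb E\big[-\log\operatorname{softmax}(f(S))_i\big]-\log(\tau v).$$

**Remark 1.** The full objective also scores kept and replaced words. Its excess over the Bayes loss is at least $(1-p_c-p_r)\mathcal E(f)$, so our lower bounds apply to it too. The two excess losses coincide when $p_c=p_r=0$.

**Remark 2.** LLR prove their theorems for squared loss and study cross-entropy experimentally. Under squared loss, narrow models fail at every depth. Their outputs lie in a $d$-dimensional affine space, whereas the covariance of the Bayes prediction is isotropic in $T-1$ dimensions. At least a fraction $1-d/(T-1)$ of the trivial excess loss remains. We therefore work with cross-entropy.

### 3.3 Transformer network architecture

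Let $\tilde X$ be the one-hot encoding of the masked document. A $K$-layer network of width $d$ starts from $Z_0=W^E\tilde X$, where $W^E$ has $d$ rows. It computes
$$Z_l=Z_{l-1}+W_l^VZ_{l-1}\,\sigma\big((W_l^{\rm key}Z_{l-1})^\top W_l^{\rm qry}Z_{l-1}\big),\qquad f=W^{\rm pred}Z_K+b^{\rm pred},$$
where $\sigma$ is the column-wise softmax. For $K=1$, the residual term at `[MASK]` positions can be absorbed into the bias, and we recover the architecture of LLR.

Let $\mathcal E_K(d)$ be the infimum of $\mathcal E(f)$ over all these weights. Let $\mathcal E_{\rm emb}(d)$ be the infimum over $W^E$ and $b^{\rm pred}$ when $K=1$, $W^{\rm key}=W^{\rm qry}=0$, $W^V=I$ and $W^{\rm pred}=(W^E)^\top$. Zero embeddings show that $\mathcal E_1(d)\le\mathcal E_{\rm emb}(d)\le L$.

## 4 NARROW EMBEDDINGS CAN ENCODE TOPIC STRUCTURE

**Theorem 1 (Narrow embeddings).** *If $L\ge1$ and $d\le T$, then $\mathcal E_{\rm emb}(d)\le3\tau L^2/d$.*

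The Gram matrix in this construction has the block pattern found by LLR, with entries of relative size about $d^{-1/2}$ outside the blocks. The proof is in Appendix B.

## 5 ONE ATTENTION LAYER CANNOT COMPENSATE

### 5.1 The optimal loss

**Theorem 2 (Optimal one-layer loss).** *For every $\gamma>1$ there are $c,C>0$ such that, whenever $C\max\{\tau,d\}\le T\le\tau^\gamma$,*
$$c\,L\min\Big\{1,\frac\tau d\log\frac Td\Big\}\ \le\ \mathcal E_1(d)\ \le\ C\,L\min\Big\{1,\frac\tau d\log\frac Td\Big\}.$$
*The upper bound is achieved with uniform attention and tied weights.*

The upper bound is proved in Appendix B and the lower bound in Appendix D. When $d\le\sqrt{\tau T}$ we have $\log(T/d)\ge L/2$, so Theorems 1 and 2 combine as follows.

**Corollary 1 (No compensation).** *Under the hypotheses of Theorem 2, if $d\le\sqrt{\tau T}$, then $\mathcal E_1(d)$ and $\mathcal E_{\rm emb}(d)$ are both of order $\min\{L,\tau L^2/d\}$.*

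**Remark 3.** At every width covered by Theorem 2, trained keys and queries gain at most a constant factor over uniform attention.

**Remark 4.** The condition $T\le\tau^\gamma$ cannot simply be dropped. For $\tau=2$, take unit vectors $w_t$ in dimension $O(\log T)$ with pairwise inner products in $[-\frac14,\frac14]$. Use the logits $\lambda\sum_{j\in S}\langle w_t,w_j\rangle$. The two present topics have equal logits of at least $3\lambda/4$, and all others have logits at most $\lambda/2$. The excess loss tends to zero as $\lambda\to\infty$.

### 5.2 Outline of the lower bound

After some conditioning, the logits are a bounded multiple of $b+M\mathbf 1_S$ for a low-rank matrix $M$. Small loss forces many diagonal entries of $M$ to be at least of order $L$.

A Welch-type bound would now show that the off-diagonal entries have a large mean square. This is not enough, because cross-entropy charges a large negative entry only linearly. The construction in Appendix B.2 exploits exactly this.

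We instead couple two random sets $X,Y$ of about $d/\log(T/d)$ topics. The coupling has mutual information $O(d)$, and the mean interaction between $X$ and $Y$ is about half the mean self-interaction of $X$. With so little information, $X$ and $Y$ can share only a small fraction of their topics. Much of their interaction must therefore be interference between distinct topics. Subsampling the coupling gives a rule for guessing which topics in an actual document have inflated logits. The success of this rule bounds the loss from below.

## 6 TWO ATTENTION LAYERS CAN COMPENSATE

Define the *mean logit gap* $\Gamma(f)$ as the expected difference between the average logit of the words in the document's topics and the average logit of all $Tv$ words.

**Theorem 3 (Effect of depth).** *For each $K\ge1$ there is $C_K$ such that, if $L\ge1$ and $C_K\tau L\le d\le T$, then*
$$\mathcal E_K(d)\le C_K L^2(\tau/d)^K.$$
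*The bound is achieved by a network with $\Gamma(f)\le C_KL$.*

In the first layer, the `[MASK]` query is the same in every document. In the second, it can contain the sum of the document's topic embeddings. Its score against a word then measures the interference on that word's topic, and the layer can subtract this interference.

The threshold $\tau L$ is optimal among all networks whose mean logit gap is of this size.

**Proposition 1 (Arbitrary encoders).** *Suppose $f(S)=W^{\rm pred}\mathbf h(S)+b^{\rm pred}$ for any function $\mathbf h$ with values in $\mathbb R^d$. For every integer $j\ge0$,*
$$\mathcal E(f)\ge L-2^{-j}\Gamma(f)-\frac{jd}{2\tau}.$$
*In particular, if $\mathcal E(f)\le L/2$ and $\Gamma(f)\le BL$ with $B\ge1$, then $d\ge\tau L/(2\lceil\log_2 4B\rceil)$.*

Both results are proved in Appendix E.

## 7 RELATED WORKS

Our data, architecture and question come from LLR. They describe optimal weights in wide networks, and do not consider the loss achievable at small width.

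One line of work studies features in superposition (Elhage et al., 2022). The closest to ours is Liu, Liu and Gore (2025), who observe loss proportional to $1/d$ in autoencoders and language models. They explain it through squared overlaps, the bound of Welch (1974), and an expansion of cross-entropy for small overlaps. Guo, Liu and Gore (2026) identify a critical width of order $\tau\log(T/\tau)$, in our notation, at which all features become represented. Theorem 2 proves a width law for cross-entropy without assuming small overlaps, and exhibits a second logarithmic factor.

Garg, Kleinberg and Peng (2026) show that linearly encoding and decoding *every* $\tau$-sparse vector to constant entrywise error takes dimension roughly $\tau^2\log T$. Their lower bound uses a rank inequality of Alon (2003) to find a bad input, which does not bound an average loss. Ivanitskiy, Jasper, King and Mixon (2026) study support recovery in superposition.

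Another line concerns the output layer alone (Yang et al., 2018). With an arbitrary encoder, dimension $2\tau+1$ suffices to separate every $\tau$-set from its complement (Alon, Frankl and Rödl, 1985). Optimal margin requires dimension $\Theta(\tau\log(T/\tau))$, as shown by Bangachev, Bresler, Kogan and Polyanskiy (2026), sharpening Weller et al. (2025). Proposition 1 is an average-case relative of these margin bounds. Theorem 2 shows that one attention layer needs more width than they require.

On depth, Sanford, Hsu and Telgarsky (2024) prove one-layer lower bounds by communication arguments. These cover many heads but depend on the bit precision. The idea that attention layers can perform steps of a least-squares solver appears in von Oswald et al. (2023), and Theorem 3 uses it.

Methodologically, Lemma 2 is a finite form of the tradeoff between covariance and entropy in stochastic localization (Eldan, 2013, 2020). We give an elementary variational proof. Lemma 3 is a known entropy contraction (see Cryan, Guo and Mousa, 2021). Our contribution is their use in bounding cross-entropy.

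## 8 DISCUSSION

### 8.1 What do the bounds say about training?

The lower bound holds for all weights, and hence for every optimizer and initialization. The upper bounds are constructions, and we do not show that gradient descent finds them. The construction for Theorem 3 uses large weights and an untied prediction head. We have not optimized the constants, which are large in Theorem 2, and we report no experiments.

### 8.2 Can more heads replace a second layer?

Our proof uses the fact that one head has one softmax denominator, which acts as a document-dependent temperature. Several heads have different denominators, and we do not know how many are needed to beat Theorem 2. We also leave open whether the exponent in Theorem 3 is optimal for $K\ge2$.

## 9 CONCLUSION

Embeddings and attention are interchangeable stores of topic structure when the network is wide. When it is narrow, a single head gains only a constant factor over random topic embeddings, and constant excess loss needs width of order $\tau\log^2(T/\tau)$. A second layer saves a logarithmic factor because its query can depend on the document.

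---

# Supplementary Material

## A ADDITIONAL INFORMATION ON THE SETUP

For topic logits $z(S)\in\mathbb R^T$, define
$$u_t=z_t-\operatorname{avg}_Sz,\qquad \ell(S)=\log\Big(\frac1\tau\sum_{t=1}^Te^{u_t}\Big)\ge0.\tag{2}$$

**Lemma 1 (Reduction to topics).** *Let $z_t(S)$ be the average of $f(S)$ over the words in topic $t$.*

*(a) We have $\mathcal E(f)\ge\mathbb E\,\ell(S)$. If $f$ is constant within topics, equality holds in the limit as the output bias of `[MASK]` tends to $-\infty$.*

*(b) For a one-layer network there are $a_t>0$ and vectors $y_t\in\mathbb R^T$, spanning a space of dimension at most $d+1$, such that*
$$z(S)=\frac{\sum_{t\in S}y_t}{a(S)},\qquad a(S)=\sum_{t\in S}a_t.\tag{3}$$

*Proof.* Part (a) follows from Jensen's inequality $\sum_{i\in t}e^{f_i}\ge ve^{z_t}$.

For (b), equation (1) shows that the token distribution is $\frac1\tau\sum_{t\in S}\pi_t$, where $\pi_t$ is a distribution depending only on $t$. Let $s_i$ be the score of token $i$ under the `[MASK]` query, and let $b'$ be the bias plus the residual term. Set $a_t=\sum_i\pi_t(i)e^{s_i}$. Then
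$$a(S)f(S)=\sum_{t\in S}\Big(a_tb'+W^{\rm pred}\sum_i\pi_t(i)e^{s_i}W^VW^E_{:i}\Big).$$
Each summand lies in the span of $b'$ and the columns of $W^{\rm pred}$. Now average within topics. ∎

All our constructions use a sufficiently negative output bias for `[MASK]`, so it suffices to bound $\mathbb E\ell$.

We use four standard facts.

1. **Gibbs' inequality.** For distributions $P,Q$, we have $\mathbb E_Pg\le{\rm KL}(P\|Q)+\log\mathbb E_Qe^g$.
2. **Spherical bound.** If $w$ is uniform on the unit sphere of $\mathbb R^n$, then $\mathbb Ee^{\langle w,x\rangle}\le e^{\|x\|^2/(2n)}$.
3. **Hoeffding (1963).** The mean of $n$ samples drawn without replacement from a population in $[0,R]$ exceeds the population mean by $1$ with probability at most $e^{-2n/R^2}$.
4. **Davidson and Szarek (2001).** Let $k\ge\tau$, and let $W\in\mathbb R^{k\times\tau}$ have independent $N(0,1/k)$ entries. With probability at least $1-2e^{-t^2/2}$, its singular values are within $(\sqrt\tau+t)/\sqrt k$ of $1$.

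## B PROOFS OF THE ONE-LAYER UPPER BOUNDS

Use uniform attention and tied weights. Embed `[MASK]` as zero, and each word of topic $t$ as $\sqrt{\lambda/p'}\,w_t$. Choose the bias to cancel the contribution of $p$ in (1). Then
$$z_t(S)=\lambda\sum_{j\in S}w_t^\top W^Vw_j.$$
Both constructions take $\lambda=2L$, so $\log(1+e^{L-\lambda})\le\tau/T$.

### B.1 Proof of Theorem 1

Take $W^V=I$ and independent uniform unit vectors $w_t\in\mathbb R^d$. For fixed $S$, we have $\mathbb E\operatorname{avg}_Sz=\lambda$. The spherical bound gives
$$\mathbb E\sum_te^{z_t}\le(\tau e^\lambda+T)\,e^{\tau\lambda^2/(2d)}.$$
By Jensen's inequality, $\mathbb E\ell\le 2\tau L^2/d+\tau/T\le3\tau L^2/d$. Averaging over $S$, some choice of the vectors satisfies this bound. ∎

### B.2 Proof of the upper bound in Theorem 2

Let $L_d=\log(T/d)\ge1$, $G=\lceil400\,TL_d/d\rceil$ and $k=\lceil16\log G\rceil$. If $G>T$, then $L_d/d>1/400$, and the trivial bound $L$ suffices.

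Otherwise, divide the topics into at most $2T/G$ groups of size at most $G$. Give each group its own $k+1$ coordinates. These fit in dimension $d$, because $k+1\le200L_d$.

There are $G$ unit vectors in $\mathbb R^k$ with pairwise inner products at most $1/2$. Indeed, for normalized random sign vectors, each pair fails with probability at most $e^{-k/8}\le G^{-2}$. Within each group, assign distinct such vectors $c_t$ to the topics. Put $w_t=(c_t,1)$ in the group's coordinates, and let $W^V={\rm diag}(2I_k,-1)$ on every group.

Then $w_t^\top W^Vw_j$ equals $1$ if $t=j$, lies in $[-3,0]$ for distinct topics in one group, and is zero otherwise. Hence $z_t\le\lambda$ on $S$, $z_t\le0$ off $S$, and $\mathbb E\operatorname{avg}_Sz\ge\lambda-3\lambda\tau G/T$. Therefore
$$\mathbb E\ell\le\frac\tau T+\frac{6L\tau G}{T}=O\Big(\frac{\tau LL_d}{d}\Big).\qquad∎$$

## C HELPING LEMMAS ON ENTROPY

We write $H$ for entropy and $I$ for mutual information.

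**Lemma 2 (Coupling for low-rank kernels).** *Let $\mu$ be a distribution on a finite set, and let $F(x,y)$ be a real kernel of rank at most $r$. For each integer $j\ge0$, there is a pair $(X,Y)$ with both marginals $\mu$ such that $I(X;Y)\le jr/2$ and*
$$\mathbb EF(X,Y)=(1-2^{-j})\,\mathbb EF(X,X)+2^{-j}\,\mathbb E_{\mu\otimes\mu}F.$$

*Proof.* For a distribution $q$, let $G(q)=\mathbb E_{x\sim q}F(x,x)-\mathbb E_{q\otimes q}F$. A *decomposition* of $\mu$ is a random distribution $q$, taking finitely many values, with $\mathbb Eq=\mu$. We first find a decomposition with
$$\mathbb EG(q)=G(\mu)/2,\qquad H(\mu)-\mathbb EH(q)\le r/2.\tag{4}$$
If $G(\mu)=0$, take $q=\mu$. Otherwise, changing the sign of $F$ if necessary, assume $G(\mu)>0$.

Put $\kappa=G(\mu)/r$, and choose a decomposition minimizing $\mathbb E[G(q)-\kappa H(q)]$. A minimizer exists because the convex hull of the graph of $G-\kappa H$ is compact.

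We claim that every value $q$ of this decomposition has $G(q)\le\kappa r/2$. Write $F(x,y)=\langle\phi(x),\psi(y)\rangle$ with $\phi,\psi$ taking values in $\mathbb R^r$. Let $f_1,\dots,f_{r'}$, with $r'\le r$, be an orthonormal basis in $L^2(q)$ for the span of the centered coordinates of $\psi$. Expanding $\psi-\mathbb E_q\psi$ in this basis gives
$$G(q)=\sum_lG_l,\qquad G_l=\langle\mathbb E_qf_l\phi,\ \mathbb E_qf_l\psi\rangle.$$
If $G(q)>\kappa r/2$, then some $G_l>\kappa/2$. Split $q$ into the two distributions $q(1\pm\eta f_l)$, with equal probabilities. On average, $G$ falls by $\eta^2G_l$ and $H$ falls by $\eta^2/2+O(\eta^4)$. For small $\eta$ this lowers the objective, a contradiction.

It follows that $\mathbb EG(q)=(1-\alpha)G(\mu)$ for some $\alpha\ge1/2$. Comparing the objective with that of the trivial decomposition gives $H(\mu)-\mathbb EH(q)\le\alpha r$. Use the minimizer with probability $1/(2\alpha)$, and the trivial decomposition otherwise. This proves (4).

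Apply (4) recursively, $j$ times in all, and draw $X,Y$ independently from the resulting $q$. Then
$$\mathbb EF(X,X)-\mathbb EF(X,Y)=\mathbb EG(q)=2^{-j}G(\mu),$$
and $I(X;Y)\le I(X;q)=H(\mu)-\mathbb EH(q)\le jr/2$. ∎

**Lemma 3 (Subsampling).** *Let $X$ be any random $n$-subset of a finite set $J$, and let $A$ be a uniform $k$-subset of $X$. Then*
$${\rm KL}(A\,\|\,{\rm uniform})\le\frac kn\,{\rm KL}(X\,\|\,{\rm uniform}).$$

*Proof.* List $X$ in uniformly random order as $X_1,\dots,X_n$, and put
$$\Delta_t=\log(|J|-t)-H(X_{t+1}\mid X_1,\dots,X_t).$$
The two divergences are $\sum_{t=0}^{k-1}\Delta_t$ and $\sum_{t=0}^{n-1}\Delta_t$. It suffices to show that $\Delta_t$ is nondecreasing. By exchangeability,
$$\Delta_t-\Delta_{t-1}=I(X_t;X_{t+1}\mid X_1,\dots,X_{t-1})-\log\frac{|J|-t+1}{|J|-t}.$$
Given $X_1,\dots,X_{t-1}$, the next two elements are distinct and have a common marginal $\pi$ on $|J|-t+1$ points. By data processing, their mutual information is at least $-\log(1-\sum_i\pi_i^2)$. Finally, $\sum_i\pi_i^2\ge1/(|J|-t+1)$. ∎

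## D PROOF OF THE LOWER BOUND IN THEOREM 2

Fix logits of the form (3), and let $r=\max\{d+2,\tau\}$. The vectors $y_t$ span a space of dimension at most $r-1$. By taking $C$ large, we may assume that $T/r$ and $\tau$ exceed any given constant depending on $\gamma$; note that $\tau^{\gamma-1}\ge C$.

Write $L_r=\log(T/r)\le L$ and $\varepsilon=\mathbb E\ell$. It suffices to prove
$$\varepsilon\ge cL\min\{1,\tau L_r/r\}.\tag{5}$$
Indeed, the minimum equals $1$ if $r=\tau$, and $L_r/r\ge\log(T/d)/(6d)$ if $r=d+2$.

We may also assume that $T\le r\tau^{1/4}$. Otherwise, let $T'=\lfloor r\tau^{1/4}\rfloor$, and generate $S$ by first choosing a uniform set of $T'$ topics. Some choice of this set has conditional loss at most $\varepsilon$. Deleting the logits outside it preserves (3) and can only decrease $\ell$. Both $\log(T'/\tau)$ and $\log(T'/r)$ are at least $\frac15\log\tau\ge\frac1{5\gamma}\log T$. Thus (5) for $T'$ implies (5) for $T$, with a smaller $c$.

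### D.1 Removing the softmax denominator

Let $J$ consist of the $\lfloor T/2\rfloor$ topics with smallest $a_t$. Put $S_0=S\setminus J$ and $S_1=S\cap J$. By Chebyshev's inequality, both sets have size in $[\tau/3,2\tau/3]$ with probability at least $1/2$. Since $\ell\ge0$, we can fix an $S_0$ of such a size with $\mathbb E[\ell\mid S_0]\le2\varepsilon$.

From now on we condition on this $S_0$. Then $S_1$ is a uniform subset of $J$ of a fixed size $s$.

Rescale all $y_t$ and $a_t$ by a common factor so that $a(S_0)=1/3$. Since $|S_1|\le2|S_0|$, the choice of $J$ gives $1/3\le a(S)\le1$. For $i\in J$, define
$$x_i(S)=a(S)\big(z_i-\operatorname{avg}_{S_0}z\big)=b_i+\sum_{j\in S_1}M_{ij}.$$
The affine expression follows from (3). The columns of $M$ are linear images of the $y_j$, so its rank is at most $r-1$. Because $s$ is fixed, we can move a constant from each row of $M$ into $b_i$. We may therefore assume
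$$\operatorname{rank}M\le r,\qquad\sum_{j\in J\setminus\{i\}}M_{ij}=0\quad\text{for all }i\in J.\tag{6}$$
Set $g_i=b_i+M_{ii}$ and $m=12(2\varepsilon+1)$. We may assume $m\le L/6400$, since otherwise $\varepsilon\ge cL$.

### D.2 First-moment bounds

Since $\operatorname{avg}_Su=0$, Jensen's inequality gives
$$\operatorname{avg}_S|u|=2\operatorname{avg}_Su_+\le2\log\big(1+\operatorname{avg}_Se^u\big)\le2(\ell+1).$$
The averages of $|u|$ over $S_0$ and over $S_1$ are thus at most $6(\ell+1)$ each. Hence $\mathbb E\operatorname{avg}_{S_1}|x|\le m$.

For $P\subseteq J\setminus\{i\}$ of size $l<s$, equation (6) gives
$$\mathbb E\big[x_i\mid\{i\}\cup P\subseteq S_1\big]=g_i+\kappa_l\sum_{j\in P}M_{ij},\qquad\kappa_l=\frac{|J|-s}{|J|-1-l}\in[\tfrac12,1].\tag{7}$$
For uniform $i$ and $P$, this conditional expectation has mean absolute value at most $m$. Taking first $l=0$ and then general $l$, we obtain
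$$\mathbb E_i|g_i|\le m,\qquad\mathbb E_{i,P}\Big|\sum_{j\in P}M_{ij}\Big|\le4m.\tag{8}$$

### D.3 Many diagonal entries are large

Let $U\subseteq J$ have size at least $|J|/4$. Then $|U\setminus S|\ge|U|/2\ge T/20$. By (2) and Jensen's inequality, $\operatorname{avg}_{U\setminus S}u\le\ell-L+3$. Together with $|\operatorname{avg}_{S_0}u|\le6(\ell+1)$ and $1/3\le a(S)\le1$, this yields
$$\frac1{|U|}\sum_{i\in U\setminus S}x_i\le-\frac L6+9(\ell+1).$$
By (6), the left side has expectation $(1-s/|J|)\operatorname{avg}_Ub$. The right side has expectation at most $-L/6+m\le-L/7$. Therefore $\operatorname{avg}_Ub\le-L/7$.

Since $U$ was arbitrary, fewer than a quarter of the indices have $b_i>-L/7$. By (8), at most a quarter have $|g_i|>4m$. Thus at least half satisfy
$$M_{ii}=g_i-b_i\ge L/7-4m\ge L/8.$$

Put $\Lambda=L/32$. Let $\theta_i=\Lambda/M_{ii}$ on these indices and $\theta_i=0$ elsewhere, and set $\tilde M={\rm diag}(\theta)M$. Then $\tilde M$ satisfies (6), and
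$$0\le\theta_i\le\tfrac14,\qquad0\le\tilde M_{ii}\le\Lambda,\qquad\operatorname{tr}\tilde M\ge|J|\Lambda/2,\qquad m\le\Lambda/200.\tag{9}$$

### D.4 A coupling that detects interference

Let $C_1=20000$, and define
$$n=\max\{\tau,\lceil C_1r/L_r\rceil\},\qquad R=|J|/n,\qquad k=\lceil s/2\rceil,\qquad\kappa=\kappa_k.$$
We have $n\le(C_1+1)r$ and $R\le(T/r)L_r$. Since $T/r$ is large and at most $\tau^{1/4}$,
$$\sqrt{T/r}\le R\le\tau^{1/3}.$$

Apply Lemma 2 with $j=1$ to the uniform distribution $\mu$ on $n$-subsets of $J$ and the kernel $F(X,Y)=\frac1n\mathbf 1_Y^\top\tilde M\mathbf 1_X$. By (6),
$$\mathbb EF(X,X)=\frac{\operatorname{tr}\tilde M}{|J|},\qquad\mathbb E_{\mu\otimes\mu}F=\frac{\operatorname{tr}\tilde M}{R|J|}.$$
As $R\ge5$, the resulting pair satisfies
$$\mathbb EF(X,Y)-\mathbb E_{\mu\otimes\mu}F\ge\Lambda/5,\qquad I(X;Y)\le r/2.\tag{10}$$

Given $(X,Y)$, independently draw a uniform element $i\in Y$ and a uniform $k$-subset $A\subseteq X$. Both have uniform marginals. Apply Lemma 3 to $Y$ given $X$, and then to $X$ given $i$. This gives
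$$I(i;X)\le\frac r{2n},\qquad I(i;A)\le\frac{kr}{2n^2}.\tag{11}$$

Gibbs' inequality, with test function $\mathbf 1_{i\in X}\log R$ and the product of the marginals as reference, gives
$$\Pr(i\in X)\log R\le\frac r{2n}+\log2.$$
Since $r/n\le L_r/C_1$ and $\log R\ge L_r/2$, we get $\Pr(i\in X)\le1/10$. Consequently $\Pr(i\in A)\le k/(10n)$.

Let $\mathbb E_0$ denote expectation when $i$ and $A$ are independent and uniform. Let $\rho(i,A)$ be the density of the coupled law with respect to this one. It averages to $1$ in each argument. Also $0\le\rho\le R$, because $\Pr(i\mid A)\le1/n$. Define
$$\Phi(i,A)=\theta_i\Big(g_i+\kappa\sum_{j\in A}M_{ij}\Big).$$
The term $\theta_ig_i$ has the same mean under both laws. Hence (10) gives
$$\mathbb E_0[(\rho-1)\Phi]\ge\frac kn\cdot\frac{\kappa\Lambda}5.$$

We now remove the contribution of the event $i\in A$. On this event,
$$\Phi=\kappa\tilde M_{ii}+\theta_i\Big(g_i+\kappa\sum_{j\in A\setminus\{i\}}M_{ij}\Big).$$
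The first term contributes at most $\kappa\Lambda\Pr(i\in A)\le\kappa\Lambda k/(10n)$. By (8) and $|\rho-1|\le R$, the second contributes at most $R\cdot(k/|J|)\cdot5m=5mk/n$. Using $\kappa\ge1/2$ and (9), we conclude that
$$\mathbb E_0\big[(\rho-1)\Phi\mid i\notin A\big]\ge\frac{k\Lambda}{40n}.\tag{12}$$

### D.5 Detectable interference forces loss

Split $S_1$ uniformly into a set $A$ of size $k$ and its complement $B$. Then $\tau/7\le|B|\le|S_0|$. For $i\in B$, put $\xi_i=\theta_i(\rho(i,A)-1)\ge-1/4$, and let $\bar\xi=\operatorname{avg}_B\xi$.

If $i$ is uniform in $B$, then $(i,A)$ is uniform subject to $i\notin A$. Thus (7) and (12) give
$$\mathbb E\operatorname{avg}_{i\in B}\,\xi_ix_i\ge\frac{k\Lambda}{40n}.\tag{13}$$
We bound the same expectation from above, in two parts.

**Case 1: $\bar\xi\le1$.** Define $\delta$ on $S$ by
$$\delta_i=\begin{cases}a(S)\,\xi_i,&i\in B,\\ -a(S)\,\bar\xi\,|B|/|S_0|,&i\in S_0,\\ 0,&i\in A.\end{cases}$$
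Then $(1+\delta)/\tau$ is a probability distribution on $S$, and $\sum_S\delta_iu_i=\sum_B\xi_ix_i$. Let $h(t)=(1+t)\log(1+t)-t$. Gibbs' inequality gives
$$\sum_B\xi_ix_i\le\tau\ell+\sum_Sh(\delta_i).$$

The function $h$ is convex and nonnegative, with $h(0)=0$ and $t^2/3\le h(t)\le t^2$ on $[-1,1]$. On $B$ we therefore have $h(\delta_i)\le h(\xi_i)\le h(\rho(i,A)-1)$. On $S_0$,
$$\sum_{S_0}h(\delta_i)\le|B|\bar\xi^2\le3|B|h(\bar\xi)\le3\sum_Bh(\xi_i).$$
Hence
$$\operatorname{avg}_B\,\xi x\le7\ell+4\operatorname{avg}_{i\in B}h(\rho(i,A)-1).$$
The right side is always nonnegative. Moreover, $\mathbb E_0h(\rho-1)=I(i;A)$, and conditioning on $i\notin A$ at most doubles this expectation. By (11), Case 1 contributes at most
$$14\varepsilon+\frac{4kr}{n^2}\le14\varepsilon+\frac{k\Lambda}{80n},\tag{14}$$
where we used $r/n\le L/C_1$.

**Case 2: $\bar\xi>1$.** Since $\xi_i\le\rho(i,A)/4$, this requires $\operatorname{avg}_B\rho(\cdot,A)>4$. The entries of $M$ may be arbitrarily large, so we bound the probability of this event conditionally on each entry that occurs.

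Choose $i\in B$ and $j\in S_1\setminus\{i\}$ uniformly, and condition on $(A,i,j)$. The set $B\setminus\{i,j\}$ is a uniform sample from $J\setminus(A\cup\{i,j\})$. This population has at least $|J|/2$ elements, so $\rho(\cdot,A)$ has mean at most $2$ on it. The conditioned elements contribute at most $2R/|B|\le1$ to the average over $B$. The sample mean must therefore exceed $3$. By Hoeffding's inequality, this has conditional probability at most
$$e^{-2(|B|-2)/R^2}\le e^{-\tau^{1/3}/4}.$$

Now $|\xi_i|\le R$ and $|x_i|\le|g_i|+\sum_{j\in S_1\setminus\{i\}}|M_{ij}|$. By (8) with $l=1$, Case 2 contributes at most
$$R(m+4\tau m)\,e^{-\tau^{1/3}/4}\le\frac{k\Lambda}{160n}.\tag{15}$$
The last inequality holds for large $\tau$, because $m\le\Lambda$, $R\le\tau^{1/3}$ and $n\le T\le\tau^\gamma$.

**Combining the cases.** Equations (13)–(15) give $14\varepsilon\ge k\Lambda/(160n)$. Since $k\ge\tau/6$, $\Lambda=L/32$ and $n\le\max\{\tau,2C_1r/L_r\}$, this proves (5). Lemma 1 completes the proof. ∎

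## E PROOFS FOR DEEPER NETWORKS

### E.1 Proof of Theorem 3

Let $k=\lfloor(d-1)/(K+1)\rfloor$ and $\lambda=4(K+1)L$. For large enough $C_K$, we have $k\ge12\tau\lambda$. Draw independent vectors $w_t\sim N(0,I_k/k)$. Given $S$, let $W$ have columns $(w_t)_{t\in S}$, and set
$$D=I_\tau-W^\top W,\qquad\mathbf g=W\sum_{j=0}^{K-1}D^j\mathbf 1=\sum_{j=0}^{K-1}(I_k-WW^\top)^jW\mathbf 1.$$
We will implement the logits $z_t=\lambda\langle w_t,\mathbf g\rangle$. On $S$ they equal $\lambda(\mathbf 1-\mathbf e)$, where $\mathbf e=D^K\mathbf 1$.

**Step 1: implementation.** Divide the residual stream into blocks $0,\dots,K$ of size $k$, plus one coordinate that indicates `[MASK]`. A word in topic $t$ starts with $w_t$ in block $0$, and `[MASK]` starts with zero there. Layer $l$ writes only to block $l$.

Call a function of $S$ *available* if the layers built so far can be chosen so that a linear function of the `[MASK]` state approximates it arbitrarily well. There are finitely many $S$, so all limits below are uniform. Constants are available through the indicator coordinate.

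The first layer uses uniform attention to write $\sum_tq_tw_t$. By (1), $W\mathbf 1$ is then available.

Suppose a vector $\mathbf x$ is available. In the next layer, let the `[MASK]` query give score $\eta\langle w_t,\mathbf x\rangle$ to words of topic $t$, and score $\beta$ to `[MASK]` tokens. These scores are bilinear in the key and query states. Use block $0$, multiplied by $q_0e^\beta/\eta$, as the value. As $\beta\to\infty$, the output tends to
$$\eta^{-1}\sum_tq_tw_te^{\eta\langle w_t,\mathbf x\rangle}.$$
Subtracting $\eta^{-1}$ times block $1$ and letting $\eta\to0$ gives
$$p'WW^\top\mathbf x+p\Big(\sum_{t=1}^Tw_tw_t^\top\Big)\mathbf x.$$
The second term is a fixed linear map of $\mathbf x$, so $WW^\top\mathbf x$ is available. Earlier blocks are unchanged. After $K$ layers $\mathbf g$ is available, and the prediction head outputs the desired logits to any accuracy.

**Step 2: splitting the loss.** Fix $S$, and take expectations over the vectors $w_t$. Since $\operatorname{avg}_Se^u\ge1$,
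$$\ell\le\underbrace{\log\operatorname{avg}_Se^u}_{\ell_{\rm in}}+\underbrace{\log\Big(1+\frac1\tau\sum_{t\notin S}e^{u_t}\Big)}_{\ell_{\rm out}}.$$
Integrating the Davidson–Szarek bound gives $\mathbb E\|D\|^{2K}=O_K((\tau/k)^K)$.

**Step 3: present topics.** Let $\bar e$ be the mean of $\mathbf e$, and put $\mathbf e_\perp=\mathbf e-\bar e\mathbf 1$. On $S$ we have $u=-\lambda\mathbf e_\perp$. The law of $W$ is invariant under right multiplication by orthogonal matrices fixing $\mathbf 1$. Hence $\mathbf e_\perp$ is spherically symmetric in $\mathbf 1^\perp$. Condition on its norm, and apply the spherical bound and Jensen's inequality:
$$\mathbb E\ell_{\rm in}\le\frac{\lambda^2\,\mathbb E\|\mathbf e_\perp\|^2}{2\tau}\le\frac{\lambda^2}2\,\mathbb E\|D\|^{2K}.$$

**Step 4: absent topics.** For $t\notin S$, the vector $w_t$ is independent of $W$. Thus
$$\mathbb E[\ell_{\rm out}\mid W]\le\log\Big(1+\exp\Big(L+\frac{\lambda^2\|\mathbf g\|^2}{2k}-\lambda(1-\bar e)\Big)\Big).$$
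We have $|\bar e|\le\|D\|^K$ and $\|\mathbf g\|^2\le\tau(1+\|D\|)\big(\sum_{j<K}\|D\|^j\big)^2$.

If $\|D\|\le1/2$, then $\|\mathbf g\|^2\le6\tau$ and $|\bar e|\le1/2$. The right side is then at most $e^{L-\lambda/4}=(\tau/T)^K$. If $\|D\|>1/2$, it is $O_K(\lambda\|D\|^{2K})$, because $\tau\lambda\le k$.

Adding these bounds and using $d\le T$ gives $\mathbb E\ell=O_K(L^2(\tau/d)^K)$.

**Step 5: the logit gap.** The gap on a given document is at most $|\operatorname{avg}_Sz|+\operatorname{avg}_{t\notin S}|z_t|$. This has expectation at most
$$\lambda\big(1+\mathbb E\|D\|^K+\mathbb E\|\mathbf g\|/\sqrt k\big)=O_K(L).$$
Average over $S$ and apply Markov's inequality. Some choice of the vectors satisfies both the loss bound and the gap bound, each within a factor of $3$. ∎

### E.2 Proof of Proposition 1

Let $b_t$ be the average output bias in topic $t$. On pairs of $\tau$-subsets of $[T]$, the kernel
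$$F(X,Y)=\operatorname{avg}_{t\in Y}\big(z_t(X)-b_t\big)$$
has rank at most $d$. For uniform $\mu$, it satisfies $\mathbb EF(X,X)-\mathbb E_{\mu\otimes\mu}F=\Gamma(f)$.

Take the coupling of Lemma 2, and let $i$ be uniform in $Y$. Then $\mathbb E\,u_i(X)=-2^{-j}\Gamma(f)$, and Lemma 3 gives $I(i;X)\le jd/(2\tau)$. Apply Gibbs' inequality conditionally on $X$:
$$-2^{-j}\Gamma(f)\le I(i;X)+\mathbb E\log\Big(\frac1T\sum_te^{u_t(X)}\Big)\le\frac{jd}{2\tau}+\mathbb E\ell-L.$$
Lemma 1(a) gives the first claim. The second follows by taking $j=\lceil\log_24B\rceil$. ∎
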